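\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Fourth-Root Regret Bounds for Bandits with Expert Advice\\ Against an Oblivious Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chase, Ito and Mehalel proved that an adaptive adversary can force regret $\Omega(\sqrt{TK\log(N/K)})$ in the bandit problem with $K$ arms, $N$ experts and horizon $T$. They conjectured the same for an oblivious adversary. We show that, among oblivious lower bounds valid for every $K$, the best exponent of $\log(N/K)$ is $1/4$. For all $K$, $N\ge 2K$ and $T\ge K\log^{3/2}(N/K)$, an i.i.d.\ adversary forces regret $\Omega(\sqrt{TK}\log^{1/4-o(1)}(N/K))$. Conversely, regret $O(\sqrt{TK}\log^{1/4}(N/K))$ is achievable against every oblivious adversary once $K$ is large in terms of $N/K$ and $T/K$. In this many-arm regime we also cover shorter horizons, where the rate becomes $K^{1/3}T^{2/3}$, and our two bounds always agree up to a factor $O(\sqrt{\log\log(N/K)})$.
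\end{abstract}

\section{Introduction}
The \emph{multi-armed bandit with expert advice} problem (BwE) of \cite{auer} is a game with $K$ arms, $N$ experts and $T$ rounds. In round $t$ the learner sees the advice $e_t(j)\in[K]$ of every expert $j\in[N]$ and pulls an arm $I_t$. It suffers the loss $\ell_t(I_t)\in[0,1]$ and observes no other loss. Its performance is measured by the pseudo-regret
\[
R_T=\max_{j\in[N]}\E\Big[\sum_{t=1}^T\ell_t(I_t)-\ell_t(e_t(j))\Big].
\]
An \emph{adaptive} adversary may react to the learner's past pulls. An \emph{oblivious} adversary fixes all advice and losses before the game. For oblivious adversaries the minimax values of pseudo-regret and expected regret coincide. An \emph{i.i.d.}\ adversary is an oblivious one that draws the pairs $(e_t,\ell_t)$ independently from one distribution. Our bounds also apply when advice may be fractional.

\subsection{Previous results}
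We assume throughout that $K\ge2$, $N\ge2K$ and $T\ge K$. The bound $O(\sqrt{TK\log N})$ of \cite{auer} was improved in \cite{kale} to $O(\sqrt{TK\log(N/K)})$. The work \cite{seldin} gave an oblivious lower bound of $\Omega(\sqrt{TK\log N/\log K})$. When $N$ is polynomial in $K$, this is just the $\Omega(\sqrt{TK})$ bound for bandits without experts.

Using an instance from \cite{chen}, the works \cite{ito,cesa} matched the upper bound of \cite{kale} for \emph{proper} learners, who choose an expert before seeing the advice. Chase, Ito and Mehalel \cite{chase} removed this restriction on the learner, at the price of an adaptive adversary. They conjectured that adaptivity is unnecessary.

\subsection{Our contribution}
Define
\begin{equation}\label{eq:psi}
\psi=\min\big\{(T/K)^{1/6},\ \ln^{1/4}(eN/K)\big\}.
\end{equation}
We prove that for all $K,N,T$, an i.i.d.\ adversary forces regret $\Omega(\sqrt{TK}\,\psi/\sqrt{\ln(e\psi)})$ on an unrestricted learner. We also give a learner with regret $O(\sqrt{TK}\,\psi)$ against every oblivious adversary, provided that
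\begin{equation}\label{eq:many}
\ln K\ \ge\ C\,(N/K)^2\ln^2(NT/K^2)
\end{equation}
for an absolute constant $C$. For example, \eqref{eq:many} holds for large $K$ if $N\le K\ln^{1/4}K$ and $T\le K\exp(\ln^{1/5}K)$. Both bounds are stated in Theorem~\ref{thm:main} and compared with earlier ones in Table~\ref{tab}.

So the theorem of \cite{chase} extends to oblivious adversaries with exponent $1/4-o(1)$ in place of $1/2$, and with no exponent above $1/4$. Requiring $T\ge Kf(N/K)$ does not change this, whatever the function $f$. We do not determine the oblivious minimax regret for all parameters outside \eqref{eq:many}; see Section~\ref{sec:future}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setup & Reference & Bound\\
\midrule
Adaptive & \cite{kale,chase} & $\Theta(\sqrt{TK\log(N/K)})$\\
Oblivious, proper learner & \cite{ito} & $\Omega(\sqrt{TK\log(N/K)})$\\
Oblivious & \cite{seldin} & $\Omega(\sqrt{TK\log N/\log K})$\\
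Oblivious (i.i.d.) & \textbf{[This work]} & $\Omega(\sqrt{TK}\log^{1/4}(N/K)/\sqrt{\log\log(N/K)})$\\
Oblivious, under \eqref{eq:many} & \textbf{[This work]} & $O(\sqrt{TK}\log^{1/4}(N/K))$\\
\bottomrule
\end{tabular}
\caption{Pseudo-regret bounds for BwE, for large $N/K$ and $T\ge K\log^{3/2}(N/K)$.}
\label{tab}
\end{table}

\subsection{Proof sketch}
Write $n\approx N/K$. Steps 1 and 2 give the lower bound, Steps 3 and 4 build the learner, and Step 5 assembles the results.

\subsubsection{Step 1: Hiding the special expert among decoys}
In every round the experts are spread over the arms at random. About $K$ hidden experts are \emph{leaders}, and an arm advised by no leader is worse by $\Delta$. One special leader has a further advantage $\epsilon$, but only when no other leader shares its arm. The learner therefore needs pulls with exactly one leader. We show that until it recognizes the leaders, it must make nearly as many pulls with no leader.

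\subsubsection{Step 2: From decoys to regret}
Checking whether a leader is special takes $1/\epsilon^2$ pulls. If $\Delta\approx\epsilon\sqrt{\log n}$, recognizing a leader takes just as long. Up to a $\log\log n$ factor, the regret is then at least $\min\{\epsilon T,\Delta K/\epsilon^2\}$. Balancing the terms gives the exponent $1/4$. This argument needs many arms per expert ratio, that is, $K$ large in terms of $n$. Otherwise we use the instance of \cite{ito}.

\subsubsection{Step 3: Preparing an oblivious instance}
The learner runs a standard algorithm in a fraction $\rho$ of the rounds, which costs $\sqrt{\rho TK\log n}$. It cuts the experts' timelines into \emph{tokens} that rarely meet one another. It also builds a cheap baseline that very few tokens beat.

\subsubsection{Step 4: Filtering the experts}
Each token takes a sequence of tests, and its sampling rate grows with each test passed. The rate of an arm is a \emph{product} of factors, one for each of its tokens, so that promising tokens share pulls. A few random helper tokens estimate their own chance of passing and pad their factors to have mean one. This keeps the tests almost unbiased, and makes the filter's pulls as cheap as those of the standard algorithm.

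\subsubsection{Step 5: Choosing among the survivors}
With high probability at most $K$ experts pass the filter, and an ordinary bandit algorithm chooses among them. Any fixed expert gains $O(\sqrt{TK/\rho})$ before passing, apart from a variance term cancelled in Step 3. For $\rho\approx1/\sqrt{\log n}$ the two costs balance, again at the exponent $1/4$.

\subsection{Key differences from the proof of \cite{chase}}
\begin{enumerate}
\item In \cite{chase}, the logarithm comes from the \emph{number} of pulls needed to find the special batch. In Steps 1 and 2 it comes from the \emph{price} of each pull. The feedback is that of noisy group testing, and the analysis uses the familiar add-one-point identity for Gibbs measures.
\item The adversary of \cite{chase} freezes the advice of a batch until the batch is pulled. Against an oblivious adversary, the learner can wait for a convenient group of experts to share an arm. Step 4 exploits this.
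\end{enumerate}
Several ingredients of our learner have precedents. The bonus in Lemma~\ref{lem:explorer} follows EXP3.P \cite{auer}, and its use to cancel another algorithm's variance follows \cite{corral}. Tokens are inspired by the core-and-spread dichotomy for set systems \cite{sunflower}. The layered baseline resembles the bootstrapping of \cite{peng}, and the padding is in the spirit of Bernoulli factories \cite{keane}.

\subsection{Organization of the paper}
Sections \ref{sec:1}--\ref{sec:5} carry out the five steps, and Section~\ref{sec:future} lists open questions. The two lower-bound instances and the learner each have their own notation. ``Large'' always means larger than a suitable absolute constant.

\section{The decoy instance (Step 1)}\label{sec:1}
Let $L=T/K$ and $N=nK$. Suppose that $\phi$ is large and
\begin{equation}\label{eq:phi}
\phi^6\le L,\qquad \phi^4\le\ln n,\qquad n\le(\ln K)/100.
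\end{equation}
Set
\[
\lambda=3\log_2\phi,\qquad m=\lceil\lambda L/\phi^2\rceil,\qquad
\Delta=\frac{\phi^2}{4\sqrt m},\qquad \epsilon=\frac1{20\sqrt m}.
\]
Then $\Delta\le1/4$, $m\le L$ and $\Delta^2T\le nK$.

\paragraph{Expert advice.} In each round, independently, the experts are assigned to the arms uniformly at random, subject to every arm receiving $n$ experts. Let $C_t$ be the set of experts advising the pulled arm.

\paragraph{Losses.} Let $D\subseteq[N]$ be a set of \emph{leaders}. Under strategy $S_D$, an arm has loss $\Ber(1/2)$ if some leader advises it, and $\Ber(1/2+\Delta)$ otherwise. For $j\in D$, strategy $S_{D,j}$ differs in one respect: an arm whose only leader is $j$ has loss $\Ber(1/2-\epsilon)$. Losses are independent given the advice. All these strategies are i.i.d.

\medskip
Draw $D$ by including each expert independently with probability $1/(n+1)$, and run a learner against $S_D$. Round $t$ is \emph{empty} if $C_t\cap D=\emptyset$, and is a \emph{solo pull of $j$} if $C_t\cap D=\{j\}$. Put $w_s=\ln(1+2\Delta(2\ell_s(I_s)-1))$. The advice and the learner's coins are independent of $D$. Hence, just before the loss of round $t$ is revealed, the posterior of $D$ is
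\[
\pi_t(D)\ \propto\ n^{-|D|}\exp\Big(\sum_{s<t}w_s\one[C_s\cap D=\emptyset]\Big).
\]
Define the odds $o_{t,j}(D)=\pi_t(D\cup\{j\})/\pi_t(D\setminus\{j\})$. A solo pull of $j$ in round $t$ is \emph{blind} if $o_{t,j}(D)\le1$.

\begin{lemma}\label{lem:switch}
For every learner and every round $t$,
\[
\Pr[t\text{ is a blind solo pull}]\le\lambda\Pr[t\text{ is empty}]+11\lambda\phi^{-3}+2nK^{-1/5}.
\]
\end{lemma}
\begin{proof}
We first show that the posterior has few interactions inside $C_t$. For $U\subseteq[N]$ with $|U|\ge2$, let $J_U$ be the sum of $w_s$ over the empty rounds $s<t$ with $U\subseteq C_s$. Let $N_U$ be the number of these rounds. Call $U$ \emph{heavy} if $|J_U|>2^{-n}$.

In an empty round, $|w_s|\le4\Delta$, and the conditional mean of $w_s$ is a KL-divergence lying in $[0,4\Delta^2]$. Apply Markov's inequality to the drift of $J_U$ and Chebyshev's inequality to its martingale part. This gives $\Pr[U\text{ is heavy}]\le72\cdot4^n\Delta^2\E N_U$. Since $\sum_UN_U\le2^nT$, the expected number of heavy sets is at most $72\cdot8^nnK\le K^{1.1}$. So there are at most $K^{1.3}$ heavy sets, except with probability $K^{-1/5}$.

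Mark one pair in each heavy set. The advice of round $t$ is independent of the marks, and four given experts share an arm with probability at most $K^{-3}$. Thus, except with total probability $2K^{-1/5}$, no arm receives two disjoint marked pairs. Call this event $E$. On $E$, removing at most two experts from $C_t$ leaves a set $G$ with no heavy subset.

Now fix the learner's view, including $C_t$, and drop the index $t$ from $\pi$ and $o$. Let $\sigma(D)=\sum_{j\in C_t}o_j(D)\one[o_j(D)\le1]$. Removing the leader of a solo pull shows that
\begin{equation}\label{eq:palm}
\Pr[t\text{ is a blind solo pull}\mid\text{view}]=\sum_{D:\,D\cap C_t=\emptyset}\pi(D)\sigma(D).
\end{equation}
Suppose that $D\cap C_t=\emptyset$ and $E$ holds. For $S\subseteq G$, inclusion--exclusion gives
\[
\frac{\pi(D\cup S)}{\pi(D)}=\prod_{j\in S}o_j(D)\cdot\exp\Big(\sum_{U\subseteq S,\,|U|\ge2}(-1)^{|U|}J_U\Big)\ge\frac1e\prod_{j\in S}o_j(D).
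\]
Since $1+x\ge2^x$ on $[0,1]$, it follows that $\sum_{S\subseteq C_t}\pi(D\cup S)\ge\pi(D)2^{\sigma(D)-2}/e$. The sets $D\cup S$ are all distinct, so summing over $D$ yields
\[
\E\big[2^{\sigma}\one[E,\ t\text{ is empty}]\big]\le4e<11.
\]
Finally, insert into \eqref{eq:palm} the bound $\sigma\le\lambda+\lambda2^{\sigma-\lambda}$ on $E$ and the bound $\sigma\le n$ off $E$.
\end{proof}

\section{From decoys to regret (Step 2)}\label{sec:2}
\begin{lemma}\label{lem:decoy}
Under \eqref{eq:phi}, every learner has $R_T=\Omega(\sqrt{TK}\,\phi/\sqrt{\log\phi})$ against some $S_D$ or $S_{D,j}$.
\end{lemma}
\begin{proof}
Both $\epsilon T$ and $\Delta mK/\lambda$ are of the claimed order. Let $U_j$ count the solo pulls of $j$. Call $(D,j)$ \emph{admissible} if $j\in D$ and $|D|\le2K$.

Suppose first that $\Pr_{S_D}[U_j<m]\ge1/4$ for some admissible pair. Draw the losses of the solo pulls of $j$ in advance, as a list. The event $U_j<m$ depends on at most $m$ entries of the list, and only the law of this list differs under $S_{D,j}$. By Pinsker's inequality,
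\[
\Pr\nolimits_{S_{D,j}}[U_j<m]\ge1/4-\sqrt{2m\epsilon^2}\ge1/6.
\]
Let $A_j\ge U_j$ count the rounds in which no other leader shares the arm of $j$. It is binomial with success probability $q\ge(1-4/n)^n\ge e^{-5}$. As $K$ is large, $\Pr[A_j\ge qT/2]\ge11/12$ and $m\le qT/4$. The regret against $j$ under $S_{D,j}$ is therefore at least $\epsilon\E[A_j-U_j]\ge\epsilon qT/48$.

Otherwise, $\Pr_{S_D}[U_j\ge m]\ge3/4$ for every admissible pair. Under $S_D$, the odds of a leader $j$ start at $1/n$ and change only at its solo pulls. Each such pull multiplies them by an independent factor $e^{-w_s}$ of mean $(1-4\Delta^2)^{-1}\le e^{8\Delta^2}$. By Doob's inequality, the odds exceed $1$ within $m$ solo pulls with probability at most $e^{8\Delta^2m}/n\le n^{-1/2}$. So $j$ has at least $m$ blind solo pulls with probability at least $1/2$.

For the random $D$ we have $\E[|D|\one[|D|\le2K]]\ge K/2$. Let $Z$ count the empty rounds. Summing Lemma~\ref{lem:switch} over $t$ gives
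\[
mK/4\le\lambda\E Z+T\big(11\lambda\phi^{-3}+2nK^{-1/5}\big).
\]
Since $T\le mK\phi^2/\lambda$, the last term is at most $mK/8$. The case $D=\emptyset$ contributes at most $Te^{-K/2}\le mK/(16\lambda)$ to $\E Z$. Hence $\E_{S_D}Z\ge mK/(16\lambda)$ for some nonempty $D$. The regret against any of its leaders is $\Delta\E_{S_D}Z$.
\end{proof}

To cover every $K$, we also need the case where $N/K$ is much larger than $\log K$. Here the instance of \cite{ito} suffices. We adapt the second-moment computation of \cite{ito,chase} to a learner who sees the advice.

\begin{lemma}\label{lem:batch}
If $N/K$ is large and $N/K\ge\ln^2K$, then every learner has $R_T=\Omega(\min\{T,\sqrt{TK\log(N/K)}\})$ against some i.i.d.\ adversary.
\end{lemma}
\begin{proof}
Form $k=\lfloor K/2\rfloor$ batches of $n=\lfloor N/k\rfloor$ experts. Spare experts copy existing ones, and a spare arm has loss $1$. Each expert of batch $u$ advises one of the arms $(u,\pm1)$ uniformly and independently. Under $S_0$, a uniformly random arm of each batch has loss $0$ and the other has loss $1$. Put $m=\min\{T,\lceil4T/k\rceil\}$ and $\epsilon^2=\min\{1,(\ln n)/m\}/16$.

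Fix a batch $u$ whose number $T_u$ of pulls satisfies $\E_0T_u\le T/k$. Then $\Pr_0[T_u>m]\le1/4$. Let $a_t(v)$ be the sign advised by its $v$-th expert, and let $y_t$ be the sign with loss $0$. Strategy $S_v$ modifies $S_0$ so that $y_t=a_t(v)$ with probability $1/2+\epsilon$. Call the first $m$ pulls of batch $u$ \emph{counted}, and set
\[
\Lambda_t(v)=\prod_{\text{counted }s<t}(1+2\epsilon y_sa_s(v)),\qquad
Y_t=\frac{\langle\Lambda_t,a_t\rangle}n,\qquad V=\E_0\sum_{\text{counted }t}Y_t^2.
\]
Dividing $\|\Lambda_t\|_2^2$ by $1+4\epsilon^2$ for each counted pull gives a martingale. Hence $\E_0\|\Lambda_t\|_2^2\le ne^{4\epsilon^2m}\le n^{5/4}$ at every stopping time $t$.

Given the past, $X_t=\langle\Lambda_t,a_t\rangle^2/\|\Lambda_t\|_2^2$ satisfies $\Pr[X_t>x]\le2e^{-x/2}$ by Hoeffding's inequality. For $x_0=2\ln(2k)\le2\sqrt n$, the conditional mean of $(X_t-x_0)_+$ is thus at most $2/k$. Charging $x_0$ to counted rounds and the excess to all rounds, we get
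\[
V\le n^{-2}n^{5/4}(x_0m+2T/k)\le4mn^{-1/4}.
\]

Now draw $v$ uniformly and play $S_v$. Until the loss of pull $m+1$ of batch $u$ is revealed, the likelihood ratio to $S_0$ is $1+2\epsilon\sum_{\text{counted }t}y_tY_t$. Its variance is $4\epsilon^2V\le n^{-1/4}\ln n$, so $\Pr[T_u>m]\le1/3$. Pulling $(u,z_t)$ has regret $\epsilon(1-z_ta_t(v))$ against expert $v$, and any other pull has regret at least $\epsilon$. By a change of measure and Cauchy--Schwarz,
\[
\E\sum_{\text{counted }t}z_ta_t(v)=\E_0\sum_{\text{counted }t}z_tY_t\le\sqrt{mV}\le T/6.
\]
The regret, averaged over $v$, is at least $\epsilon(T-T/6-T/3)=\epsilon T/2$.
\end{proof}

\section{A reduced setting for the upper bound (Step 3)}\label{sec:3}
From now on, assume \eqref{eq:many} and fix the table of advice and losses. Fractional advice can be rounded with independent private coins, on which we condition.

Let $n=\lceil N/K\rceil$. In each round, split an arm advised by $s$ experts into $\lceil s/n\rceil$ copies, and add unadvised copies to reach exactly $2K$ arms. After renaming $2K$ as $K$, every arm is advised by at most $n$ experts. Let $L=T/K$ and $\Gamma=\lceil nL\rceil$. We may assume that $L$ is large, since otherwise $T=O(\sqrt{TK})$. Changing $\psi$ by a constant factor, we take $\psi=\min\{L^{1/6},\ln^{1/4}(en)\}$.

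Let $d$ be the least integer with $2^{2^d}\ge\Gamma^5$, and let $C_0$ be a large constant. Set
\[
\epsilon=\frac{\psi}{\sqrt L},\quad \rho=\frac1{8\psi^2},\quad A=2^{12},\quad
Q=\Gamma^{30n},\quad \kappa=Q^{C_0d^2},\quad \eta=\kappa^{-1/5}.
\]
Our goal is regret $O(\epsilon T)$. Note that $K\le\sqrt{TK}\le\epsilon T$. The constants in exponents such as $Q^{O(d)}$ will not depend on $C_0$. We choose $C_0$ first, then the threshold for $L$, and then $C$ in \eqref{eq:many}. Since $d^2=O(\ln\Gamma)$, we may assume
\begin{equation}\label{eq:room}
\kappa^{1000n}\le K.
\end{equation}

The learner consists of several modules. In each round they first compute their proposals. Then an \emph{owner} of the round is drawn independently, with fixed probabilities. The owner pulls an arm, and only the owner receives the loss. A \emph{cell} is a pair $c=(t,a)$ of a round and an arm. It contains the experts advising $a$ in round $t$, and $c_t(j)$ denotes the cell of expert $j$.

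\paragraph{The explorer.} This module proposes a distribution $p_t$ over the arms, using only the advice and its own feedback. It owns a round with probability $\rho$, and then pulls from $p_t$. For $c=(t,a)$ let $\omega(c)=\min\{1,Kp_t(a)\}$. For an expert $j$ define
\[
R^p(j)=\E\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(e_t(j))\big),\qquad
V(j)=\E\sum_t\frac1{\omega(c_t(j))}.
\]

\begin{lemma}\label{lem:explorer}
Let $\beta=A\epsilon/\rho$. There is an explorer with $\omega\ge1/L$ and $R^p(j)+\beta V(j)\le O(\beta T)$ for every $j$.
\end{lemma}
\begin{proof}
If $\beta>1/2$, let $p_t$ be uniform. Otherwise $\psi^3<\sqrt L$, so $\psi^4=\ln(en)$. We use the standard guarantee for follow-the-regularized-leader with $q$-Tsallis entropy and rate $\alpha$ (see the proof of Theorem 3.1 in \cite{cesa}). For nonnegative loss vectors $\hat y_t$, its distributions $x_t$ over $[N]$ satisfy
\[
\sum_t\big(\langle x_t,\hat y_t\rangle-\hat y_t(j)\big)\le\frac{N^{1-q}}{(1-q)\alpha}+\frac{\alpha}{2q}\sum_{t,j'}x_t(j')^{2-q}\hat y_t(j')^2.
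\]
Let $P_t$ be the distribution over arms induced by $x_t$, and let $p_t=(1-\beta)P_t+\beta/K$. Then $\omega\ge\beta\ge1/L$, and $\ell'_t(a)=\ell_t(a)+1-\beta/\omega(t,a)$ lies in $[0,2]$. In owned rounds set $\hat y_t(j')=\one[e_t(j')=I_t]\ell'_t(I_t)/(\rho p_t(I_t))$. In other rounds set $\hat y_t=0$.

The sum over $j'$ has conditional mean at most $(8/\rho)\sum_aP_t(a)^{1-q}\le8K^q/\rho$. Taking $1-q=1/(2\ln(en))$ and optimizing $\alpha$ gives
\[
\E\sum_t\big(\langle P_t,\ell'_t\rangle-\ell'_t(e_t(j))\big)\le O\big(\sqrt{TK\ln(en)/\rho}\big)=O(\beta T).
\]
To finish, use $\sum_aP_t(a)/\omega(t,a)\le3$ and $\langle p_t-P_t,\ell_t\rangle\le\beta$.
\end{proof}

\paragraph{Tokens.} Let $\tau(s)=T\kappa^{2-4s}$. A set $S$ of at most $n$ experts is \emph{frequent} in round $t$ if it is a singleton, or if at least $\kappa\tau(|S|)$ cells of earlier rounds contain it. Partition the experts of each cell into the fewest possible frequent sets.

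For each $S$, cut the sequence of cells having $S$ as a part into consecutive runs. A run \emph{closes} as soon as the sum of $1/\omega(c)$ over it reaches $\tau(|S|)$. Each run is a \emph{token} $i$, with cell set $\cC_i$ and with the members of $S$ as its experts. Put $\tau_i=\tau(|S|)$ and $a_i=\tau_i/(4\Gamma T)$. We write $i\in c$ if $c\in\cC_i$. All of this can be computed online.

\begin{lemma}\label{lem:tokens}
The tokens have the following properties.
\begin{enumerate}
\item[(i)] $|\cC_i|\le\sum_{c\in\cC_i}1/\omega(c)\le2\tau_i$.
\item[(ii)] For each expert $j$, the sum of $\tau(|S|)$ over the sets $S\ni j$ that ever become frequent is at most $2^nT/\kappa$. The tokens of $j$ satisfy $\sum\tau_i\le2LT$, and hence $\sum a_i\le1/2$.
\item[(iii)] For any set $U$ of at least two tokens, at most $2QT\kappa^{-1}\prod_{i\in U}a_i$ cells contain all of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
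Part (i) holds because $1\le1/\omega\le L\le\tau_i$. For (ii), a frequent set $S$ lies in at least $\kappa\tau(|S|)$ cells, and each of the $T$ cells of $j$ has at most $2^n$ subsets. Each set has at most one unclosed token, while the closed tokens of $j$ satisfy $\sum\tau_i\le\sum_t1/\omega(c_t(j))\le LT$.

For (iii), consider the last cell containing $U$, and let $S$ be the union of the corresponding parts. By minimality of the partition, $S$ was not frequent then. So the number of cells is at most $2T\kappa^{3-4|S|}$. Also $\prod_{i\in U}(\tau_i/T)=\kappa^{2|U|-4|S|}\ge\kappa^{4-4|S|}$, and $(4\Gamma)^{|U|}\le Q$.
\end{proof}

\paragraph{The baseline.} The next module proposes an arm $b_t$ in every round. It uses only the advice, the explorer's proposals and its own feedback. The \emph{gain} of $c=(t,a)$ is $g(c)=\ell_t(b_t)-\ell_t(a)$. An \emph{interval} of a token $i$ is a set of consecutive cells of $\cC_i$. The token is \emph{bad} if some interval has total gain above $\tau_i/\Gamma$.

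\begin{lemma}\label{lem:baseline}
There is a baseline that owns at most $K$ rounds in expectation, satisfies $\E\sum_t\ell_t(b_t)\le\E\sum_t\langle p_t,\ell_t\rangle+K$, and leaves at most $K/\kappa$ bad tokens in expectation.
\end{lemma}
\begin{proof}
Let $\Xi=\lceil K^{0.01}\rceil$. By \eqref{eq:room} and Lemma~\ref{lem:tokens}, $\tau_i/\Gamma\ge T/\Xi$, and each expert has at most $\Xi$ tokens. Start from $b^0_t\sim p_t$ and build layers $r=1,\dots,H=\lceil K^{0.05}\rceil$.

Layer $r$ draws $\lceil K^{1/4}\rceil$ independent uniform tuples $(j,u,t_1,t_2)\in[N]\times[\Xi]\times[T]^2$. A tuple defines a rule: follow $j$ when $t_1\le t\le t_2$ and $j$ is in its $u$-th token, and follow $b^{r-1}_t$ otherwise. One additional rule always follows $b^{r-1}_t$. The layer owns a round with probability $K^{-0.1}$, and then plays a uniformly random rule. It runs Hedge on the importance-weighted loss estimates, and $b^r_t$ follows a rule drawn from Hedge.

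The estimates are conditionally unbiased and are $O(K^{0.35})$. Thus Hedge's regret and, by Azuma's inequality, the expected largest error of a cumulative estimate are both $O(K^{0.35}\sqrt{T\ln K})$. So the expected loss $\mu_r$ of $b^r$ exceeds that of its best rule in hindsight by at most $TK^{-0.1}$.

Let $q_r$ be the probability that more than $K^{0.8}$ tokens are bad with respect to $b^r$. A bad interval keeps gain at least $T/(2\Xi)$ when each endpoint moves inward by fewer than $T/(4\Xi)$ rounds. On this event, a fresh tuple therefore gains $T/(2\Xi)$ with probability at least $K^{0.8}/(16N\Xi^3)\ge K^{-1/4}$. Some tuple of layer $r+1$ does so with probability at least $1/2$. Hence
\[
\mu_{r+1}\le\mu_r-q_rT/(4\Xi)+TK^{-0.1}.
\]
Summing gives $\frac1H\sum_{r<H}q_r=O(K^{-0.04})$. Let $b=b^r$ for a uniform $r\in\{0,\dots,H-1\}$, drawn in advance. The expected number of bad tokens is at most $K^{0.8}+O(N\Xi K^{-0.04})\le K/\kappa$. The other two claims follow from $HTK^{-0.1}\le K$.
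\end{proof}

\section{The filter (Step 4)}\label{sec:4}
The filter \emph{admits} experts over time. For each integer $l\ge0$ with $x_l:=2^lA\epsilon\le2$, it runs $2^l\cdot4\Gamma$ copies of the procedure below, with independent coins. Since $2^l\le\sqrt L$, there are at most $8\Gamma^{3/2}$ copies. A copy of scale $l$ has levels $k=0,\dots,d$. Its level $k$ owns a round with probability
\[
\lambda_k=\frac{\rho}{4^l\,2^{k+2}\cdot4\Gamma}\ \ge\ \Gamma^{-3}.
\]
In total the filter owns a round with probability at most $\rho$.

\subsection{One copy}
Set $s_k=8\cdot2^{2^k}$, $M=\Gamma^{25}$, $\gamma=\Gamma^{-27}$ and $\delta=\Gamma^{-5}$. Note that $8\Gamma^5\le s_d\le8\Gamma^{10}$. For a token $i$, put $h_{i,k}=2^{-k-4}x_l\tau_i$. Since $2^d\le10\log_2\Gamma$, we have $h_{i,k}\ge2\tau_i/\Gamma\ge2$.

\paragraph{Tests.} Each token $i$ is \emph{active} with probability $a_i$. At each level it is a \emph{helper} with probability $\gamma$. These choices are all independent. A level-$k$ test of $i$ keeps a running sum, and \emph{passes} when the sum reaches $2h_{i,k}$.

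An active token starts its \emph{main} level-$0$ test at its first cell. It starts its main level-$(k+1)$ test in the round after the main level-$k$ test passes. A level-$k$ helper also runs $M$ \emph{auxiliary} level-$k$ tests, which start together with the main one.

\paragraph{Weights.} Let $\xi_{i,k}(t)$ indicate that the main level-$k$ test passed before round $t$. Let $\hat\pi_{i,k}(t)$ be the fraction of the $M$ auxiliary tests that did so. Define
\begin{align*}
Z_{i,k}(t)&=s_k\xi_{i,k}(t)+\frac{\one[i\text{ is a level-}k\text{ helper}]}{\gamma}\big(1-s_k\hat\pi_{i,k}(t)\big)_+,\\
X_{i,k}(t)&=\frac{\one[i\text{ is active}]}{a_i}\prod_{k'<k}Z_{i,k'}(t),\qquad
W_k(c)=\prod_{i\in c}X_{i,k}(t)\quad\text{for }c=(t,a).
\end{align*}
Let $W_k^{-i}(c)$ be the last product without the factor of $i$. A round is \emph{blocked} at level $k$ if the weights $W_k$ of its cells sum to more than $2K$. Let $\widehat W_k$ and $\widehat W_k^{-i}$ equal $0$ in blocked rounds, and $W_k$ and $W_k^{-i}$ otherwise. A product of at most $n$ factors $Z$ is at most $Q$, so $W_k\le Q^kW_0\le K^{0.01}$.

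\paragraph{A round owned by level $k$.}
\begin{enumerate}
\item Each cell $c$ issues one shared request, and $M$ auxiliary requests for each helper in it. Each of these has probability $\widehat W_k(c)\omega(c)/(4K)$. If the auxiliary requests have total probability above $1/\Gamma$, cancel them all. The remaining probabilities sum to at most $1$. Draw at most one request accordingly.
\item Toss a fair coin. On heads, pull $b_t$ and let $y$ be twice the loss. On tails, pull the requested arm and let $y$ be minus twice the loss. If the coin is tails and no request was drawn, pull from the distribution proportional to $p_t(a)-\omega(t,a)/(4K)$.
\item A shared request reports $y$ to all running main level-$k$ tests of the tokens in $c$. An auxiliary request reports it to its own test, if running. A test of $i$ that receives $y$ adds $4Ky/(\lambda_k\omega(c)X_{i,k}(t))$ to its sum.
\end{enumerate}
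Given a request for $c$, the report has mean $g(c)$, and $|y|\le2$.

\paragraph{Admission.} An active token raises a level-$k$ \emph{alarm} as soon as the sum of
\[
W_k^{-i}(c)\big(1+\one[\text{the round of $c$ is blocked at level }k]\big)-1
\]
over its cells so far exceeds $2\delta\tau_i$. Its experts are admitted when it raises an alarm or passes its main level-$d$ test.

\subsection{The weights are almost unbiased}
The \emph{background} consists of the owners of all rounds and the complete runs of the explorer and the baseline. It determines $\omega$, $g$ and the tokens. Because the adversary is oblivious, the background is independent of the filter's coins.

Let $o_k(c)$ indicate that level $k$ owns the round of $c$. The background is \emph{balanced} if
\begin{equation}\label{eq:balanced}
\Big|\sum_{c\in I}f(c)\big(o_k(c)/\lambda_k-1\big)\Big|\le\frac{\tau_i}{2\Gamma}
\end{equation}
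for every copy, level $k$, token $i$, interval $I$ of $i$, and $f\in\{g,1/\omega\}$. The summands are martingale differences bounded by $\Gamma^4$, and $\tau_i\ge TK^{-0.004}$. By Azuma's inequality and a union bound over polynomially many (in $K$) prefix sums, the background is balanced with probability at least $1-1/L$.

Until Lemma~\ref{lem:filter}, fix a balanced background and one copy. Write $\E_i$ and $\Pr_i$ when conditioning on $i$ being active. Let $\cF_k$ be generated by the activations and by the coins of levels below $k$ in all rounds. It determines $X_{i,k}$, the blocked rounds and alarms of level $k$, and the starting times of the level-$k$ tests.

Given $\cF_k$, define an \emph{ideal} level $k$. In it, nothing is cancelled, and each test receives its reports independently of all other tests, with the probabilities above. A single main test has the same law in the real and ideal levels. The ideal factors $Z_{i,k}$ are independent across tokens, and $\hat\pi_{i,k}(t)$ has the same mean as $\xi_{i,k}(t)$. So the ideal mean of $Z_{i,k}(t)$ is
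\begin{equation}\label{eq:mean}
m_{i,k}(t)=1+\E^{\rm ideal}\big[(s_k\hat\pi_{i,k}(t)-1)_+\mid\cF_k\big]\ \ge\ 1.
\end{equation}
For the analysis only, let $\widetilde Z_{i,k}=Z_{i,k}/m_{i,k}$. Define $\widetilde W_k\le W_k$ and $\widetilde W_k^{-i}\le W_k^{-i}$ using these factors.

\begin{lemma}\label{lem:moment}
Let $U$ be a set of at most $2n$ tokens. For any $U'\subseteq U$, any rounds $t_i$, and any $k\le d$,
\[
\Big|\E\Big[\prod_{i\in U'}\prod_{k'<k}\widetilde Z_{i,k'}(t_i)\ \Big|\ U\text{ is active}\Big]-1\Big|\le Q^{O(d)}/\kappa.
\]
\end{lemma}
\begin{proof}
Given $\cF_k$, we compare the real and ideal level $k$ on $U$. In any round, the total probability of the auxiliary requests has mean at most $nM\gamma/2\le1/(2\Gamma)$. It is a sum of at most $nK$ independent terms, each at most $K^{-0.9}$. By Hoeffding's inequality, the probability that a cancellation ever occurs is at most $Te^{-\sqrt K}$.

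Fix helper choices with no cancellation. In a given round, let $z\le K^{-0.9}$ be the sum of the report probabilities over all tests of $U$. Let $z'$ be the part of this sum coming from main tests whose cell contains two tokens of $U$. In both processes, no report reaches $U$ with probability at least $1-z$. Any test not counted in $z'$ is the only recipient with at least $1-z$ times its report probability. The two laws are therefore within total variation $z^2+z'$. Rounds are independent, so the overall distance is at most
\[
\theta_k=K^{-1/2}+\frac nK\sum_{c:\,|c\cap U|\ge2}W_k(c).
\]
We have $\E[W_k(c)\mid U\text{ active}]\le Q^k\prod_{i\in c\cap U}a_i^{-1}$. Grouping the cells by $c\cap U$ and applying Lemma~\ref{lem:tokens}(iii) gives $\E[\theta_k\mid U\text{ active}]\le Q^{O(d)}/\kappa$.

The product of the level-$k$ factors over $U'$ lies in $[0,Q^2]$ and has ideal conditional mean $1$. Including it thus changes the expectation in the statement by at most $Q^{2k+2}\E[\theta_k\mid U\text{ active}]$. Sum over the levels.
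\end{proof}

\begin{lemma}\label{lem:conc}
For every $k\le d$, round $t$, token $i$ and fixed $f:\cC_i\to[-1,1]$,
\[
\E\Big|\sum_a\widetilde W_k(t,a)-K\Big|\le\eta K,\qquad
\E_i\max_I\Big|\sum_{c\in I}f(c)\big(\widetilde W_k^{-i}(c)-1\big)\Big|\le\eta\tau_i,
\]
where $I$ ranges over the intervals of $i$.
\end{lemma}
\begin{proof}
Distinct cells of a round have disjoint tokens. By Lemma~\ref{lem:moment}, the first deviation has second moment at most $K^2Q^{O(d)}/\kappa+K^{1.02}\le\eta^2K^2$.

For the second claim, fix $I$ and expand the square. A pair $c,c'$ whose only common token is $i$ contributes at most $Q^{O(d)}/\kappa$, again by Lemma~\ref{lem:moment}. A pair with common token set $U\supsetneq\{i\}$ contributes at most $4Q^{2k}\prod_{i'\in U\setminus\{i\}}a_{i'}^{-1}$. For fixed $c$, Lemma~\ref{lem:tokens}(iii) bounds the total over the latter pairs by $Q^{O(d)}Ta_i/\kappa$. As $Ta_i\le\tau_i$, the second moment is at most $\tau_i^2Q^{O(d)}/\kappa$.

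Split $\cC_i$ into at most $\lceil\kappa^{1/4}\rceil$ blocks of at most $3\tau_i\kappa^{-1/4}$ cells. If $f\ge0$, the weighted and unweighted prefix sums are monotone. The deviation of any prefix is then at most the largest deviation at a block endpoint plus the block length. The expected maximum over prefixes is thus at most $\tau_iQ^{O(d)}\kappa^{-1/4}$. Signed $f$ and general intervals cost a factor of $4$.
\end{proof}

\subsection{The tests are reliable}
An active token $i$ is \emph{accurate} at level $k$ if, for all its intervals $I$,
\begin{equation}\label{eq:accurate}
\Big|\sum_{c\in I}g(c)\Big(\frac{o_k(c)}{\lambda_k}\widehat W_k^{-i}(c)-1\Big)\Big|\le\frac{\tau_i}\Gamma,
\qquad \sum_{c\in I}\frac{o_k(c)\widehat W_k^{-i}(c)}{\lambda_k\omega(c)}\le3\tau_i.
\end{equation}
It is \emph{sound} at level $k$ if it is accurate, is not bad, and never raises a level-$k$ alarm. Both properties are determined by $\cF_k$.

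The token is \emph{typical} if the maximum in Lemma~\ref{lem:conc} is at most $\delta\tau_i$ for every $k$ and every $f\in\{1,\ o_kg,\ o_k/(L\omega)\}$. By Markov's inequality,
\begin{equation}\label{eq:typical}
\Pr\nolimits_i[i\text{ is not typical}]\le3(d+1)\eta/\delta.
\end{equation}
Define its \emph{defect}
\[
D_{i,k}=\sum_{c\in\cC_i}\Big((W_k^{-i}-\widetilde W_k^{-i})+(W_k^{-i}-\widehat W_k^{-i})\Big)(c)\ \ge\ \sum_{c\in\cC_i}\big|\widehat W_k^{-i}(c)-\widetilde W_k^{-i}(c)\big|.
\]
The alarm statistic is a partial sum of the defect plus a partial sum of $\widetilde W_k^{-i}-1$. For a typical token we therefore have
\begin{equation}\label{eq:chain}
D_{i,k}\le\delta\tau_i\ \Longrightarrow\ \text{no level-$k$ alarm}\ \Longrightarrow\ D_{i,k}\le3\delta\tau_i\ \Longrightarrow\ \text{accurate at level }k.
\end{equation}
For the last implication, replacing $\widehat W_k^{-i}$ by $1$ changes the sums in \eqref{eq:accurate} by at most $4\delta\tau_i/\lambda_k$ and $4L\delta\tau_i/\lambda_k$. Then apply \eqref{eq:balanced} and Lemma~\ref{lem:tokens}(i).

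\begin{lemma}\label{lem:tests}
\begin{enumerate}
\item[(i)] If $i$ is sound at level $k$, then given $\cF_k$ its main level-$k$ test passes with probability at most $1/(2s_k)$. Moreover, $m_{i,k}(t)\le1+\eta$ for all $t$.
\item[(ii)] If $\sum_{c\in\cC_i}g(c)\ge x_l\tau_i$, then with $\Pr_i$-probability at least $3/4$ the experts of $i$ are admitted by the end of its last round.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\cF_k$, and let $i$ be accurate. After its level-$k$ test starts, $a_iX_{i,k}\ge s_0\cdots s_{k-1}=8^ks_k/16$. Continue the test's sum even after it passes. Its increments are independent, with means $g\,o_k\widehat W_k^{-i}/\lambda_k$. By \eqref{eq:accurate}, their total variance is at most
\[
\sum_c\frac{16K\,o_k(c)\widehat W_k^{-i}(c)}{\lambda_k^2\,\omega(c)X_{i,k}(t)}
\le\frac{Ka_i}{\lambda_k}\cdot\frac{768\,\tau_i}{8^ks_k}
=\frac{768\cdot2^{k+5}(x_l\tau_i)^2}{A^2\,8^ks_k}\le\frac{h_{i,k}^2}{2s_k}.
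\]
By Kolmogorov's inequality, the sum ever deviates from its mean by $h_{i,k}$ or more with probability at most $1/(2s_k)$.

(i) For a sound token, the mean never exceeds $2\tau_i/\Gamma\le h_{i,k}$, so passing requires such a deviation. Hoeffding's inequality in \eqref{eq:mean} then gives $m_{i,k}-1\le s_ke^{-M/(2s_k^2)}\le\eta$.

(ii) Consider the event that $i$ is typical and no such deviation occurs at any level where $i$ is accurate. It has probability at least $3/4$, by \eqref{eq:typical} and $\sum_k1/(2s_k)<1/16$. Suppose that it occurs and $i$ raises no alarm. By \eqref{eq:chain}, $i$ is accurate at every level. Before the last cell spent in the main level-$k$ test, its sum is below $2h_{i,k}$. So the total gain over the cells spent in that test is at most $3h_{i,k}+\tau_i/\Gamma+1\le4h_{i,k}$. Since $\sum_k4h_{i,k}\le x_l\tau_i/2$, the tests cannot use up all of $\cC_i$. Hence level $d$ is passed.
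\end{proof}

Let $u_k=(KT)^{-1}\sum_i\tau_i\Pr_i[i\text{ is not sound at level }k]$, and let $v_0=\eta+\#\{\text{bad tokens}\}/K$.

\begin{lemma}\label{lem:rare}
For every $k\le d$, both $u_k$ and $(KT)^{-1}\sum_c|\E\widehat W_k(c)-1|$ are at most $Q^{O(d^2)}v_0$.
\end{lemma}
\begin{proof}
Let $v_k=v_0+\sum_{k'<k}u_{k'}$. By Lemma~\ref{lem:tokens}(ii), $\sum_i\tau_i\le2\Gamma KT$. Define
\begin{align*}
Y(c)&=Q^kW_0(c)\sum_{i\in c}\sum_{k'<k}\big(\one[i\text{ is not sound at level }k']+\eta\big),\\
Y'(c)&=Q^kW_0(c)\one[\text{the round of $c$ is blocked at level }k].
\end{align*}
Use $1-\prod(1/m)\le\sum(1-1/m)$ and Lemma~\ref{lem:tests}(i). They show that $Y$ bounds $W_k-\widetilde W_k$, and also $X_{i,0}(W_k^{-i}-\widetilde W_k^{-i})$ for each token $i$ of the cell. Likewise, $Y'$ bounds the same differences with $\widehat W$ in place of $\widetilde W$.

Sum $Y$ token by token, and apply Lemma~\ref{lem:conc} at level $0$, where $\widetilde W_0=W_0$. This gives
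\[
\E\sum_cY(c)\le Q^k\sum_{k'<k}\sum_i\big(2\tau_i\Pr\nolimits_i[i\text{ is not sound at level }k']+3\eta\tau_i\big)\le Q^{k+1}KTv_k.
\]
A round is blocked with probability at most $\E|\sum_aW_k(t,a)-K|/K$. By Lemma~\ref{lem:conc}, the expected number of blocked rounds is thus at most $\eta T+Q^{k+1}Tv_k$. The same lemma at level $0$ then gives $\E\sum_cY'(c)\le Q^{2k+2}KTv_k$. Consequently,
\[
\sum_i\E_iD_{i,k}\le n\,\E\sum_c\big(Y(c)+Y'(c)\big)\le Q^{O(d)}KTv_k.
\]
By \eqref{eq:chain}, an active token that is not sound is bad, is not typical, or has $D_{i,k}>\delta\tau_i$. Markov's inequality and \eqref{eq:typical} give $u_k\le Q^{O(d)}v_k$. By induction, $v_{d+1}\le Q^{O(d^2)}v_0$. Finally, $|\E\widehat W_k(c)-1|\le\eta+\E[Y(c)+Y'(c)]$ by Lemma~\ref{lem:moment}.
\end{proof}

We now combine the copies and average over the background. Let $\sigma_j$ be the round at whose end $j$ is first admitted, with $\sigma_j=T$ if it never is.

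\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item[(i)] More than $K$ experts are admitted with probability at most $2/L$.
\item[(ii)] The sum of $\ell_t(I_t)-\frac12(\ell_t(b_t)+\langle p_t,\ell_t\rangle)$ over the rounds owned by the filter has expectation at most $O(K)$.
\item[(iii)] For every $j$, $\ \E\sum_{t\le\sigma_j}g(c_t(j))\le A\epsilon V(j)+O(\epsilon T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unbalanced backgrounds contribute at most $1/L$ to (i), and at most $K$ to (ii) and (iii). So consider only balanced ones. Lemma~\ref{lem:baseline} gives $\E v_0\le2\eta$. For large $C_0$, the bound of Lemma~\ref{lem:rare} therefore has expectation at most $\Gamma^{-10}$.

(i) A token causes an admission only if it is active, and either is not sound at some level or passes level $d$ while sound. Since $\sum_ia_i\le N/2$, one copy admits at most $nK\sum_ku_k+nN/(4s_d)$ experts in expectation. Summed over the copies and averaged over the background, this is at most $K/L$. Apply Markov's inequality.

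(ii) Without auxiliary requests, the expected loss in an owned round is affine in the weights $\widehat W_k(t,a)$. Its coefficients are determined by the background and are at most $1/K$ in absolute value. When all weights equal $1$, its value is $\frac12(\ell_t(b_t)+\langle p_t,\ell_t\rangle)$. Auxiliary requests change the loss by at most $1/\Gamma$ per round. Now sum Lemma~\ref{lem:rare} over all copies and levels.

(iii) Fix the background. A closed token of $j$ has \emph{class $l$} if its total gain lies in $[x_l\tau_i,2x_l\tau_i)$. Closed tokens with no class have gain below $A\epsilon\tau_i$. Those closed before round $\sigma_j$ thus contribute at most $A\epsilon\sum_t1/\omega(c_t(j))$. Tokens begun by round $\sigma_j$ but not closed before it contribute at most $2^{n+1}T/\kappa\le K$, by Lemma~\ref{lem:tokens}.

Let $F(t)$ be the total gain of the tokens of $j$ that have a class and close by round $t$. Let $\alpha_l\le1/2$ be the sum of $a_i$ over those of class $l$. By Lemma~\ref{lem:tests}(ii) and Bonferroni's inequality, one copy of scale $l$ admits $j$ by the end of round $t$ with probability at least $3\alpha_l/4-\alpha_l^2/2\ge\alpha_l/2$. The copies are independent given the background, so
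\[
\Pr[\sigma_j>t]\le\exp\Big(-\sum_l2^l\cdot2\Gamma\alpha_l\Big)\le\exp\Big(-\frac{F(t)}{4A\epsilon T}\Big).
\]
Since $F$ is nondecreasing, the remaining contribution is
\[
\E F(\sigma_j-1)=\sum_t\big(F(t)-F(t-1)\big)\Pr[\sigma_j>t]\le\int_0^\infty e^{-x/(4A\epsilon T)}dx=4A\epsilon T.\qedhere
\]
\end{proof}

\section{Concluding the bounds for BwE (Step 5)}\label{sec:5}
\begin{theorem}\label{thm:main}
Let $K\ge2$, $N\ge2K$ and $T\ge K$, and let $\psi$ be as in \eqref{eq:psi}.
\begin{enumerate}
\item[(a)] For every BwE algorithm there is an i.i.d.\ adversary against which
\[
R_T=\Omega\big(\sqrt{TK}\,\psi/\sqrt{\ln(e\psi)}\big).
\]
\item[(b)] There is an absolute constant $C$ such that, under \eqref{eq:many}, some BwE algorithm has $R_T=O(\sqrt{TK}\,\psi)$ against every oblivious adversary.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $\psi$ is bounded by a constant, use constant experts and the $\Omega(\sqrt{TK})$ lower bound for i.i.d.\ Bernoulli arms with $T\ge K$ \cite{auer}. Otherwise $N/K$ is large. If $N/K\ge\ln^2K$, Lemma~\ref{lem:batch} gives more than is claimed. If $N/K<\ln^2K$, then $n=\lfloor\sqrt{N/K}/100\rfloor$ and $\phi=\psi/2$ satisfy \eqref{eq:phi}. Apply Lemma~\ref{lem:decoy} to $nK$ experts, and let the remaining experts copy the first one.

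(b) We use the setting of Section~\ref{sec:3}. All remaining rounds belong to a \emph{master} module with $K+1$ slots. Initially every slot follows $b_t$. Each of the first $K$ admitted experts takes over a new slot, from the round after its admission. In its own rounds, the master chooses among the slots with the algorithm of \cite{audibert}. That algorithm has expected regret $O(\sqrt{TK})$ on any fixed loss sequence with $K+1$ arms and at most $T$ rounds. No other module uses the master's feedback, so this guarantee holds conditionally on all other randomness.

Fix an expert $j$. If at most $K$ experts are admitted, some slot follows $b_t$ through round $\sigma_j$ and follows $j$ afterwards. The event $t\le\sigma_j$ and the proposals $b_t,p_t$ are determined before the owner of round $t$ is drawn. By Lemma~\ref{lem:filter}(i) and (iii), the expected regret against $j$ in the master's rounds is therefore at most $A\epsilon V(j)+O(\epsilon T)$.

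Let $\rho'\in[\rho,2\rho]$ be the probability that the explorer or the filter owns a round. By Lemmas~\ref{lem:baseline} and \ref{lem:filter}(ii), the expected regret in the rounds not owned by the master is at most $\rho'R^p(j)+O(K)$. By Lemma~\ref{lem:explorer},
\[
\rho'R^p(j)\le O(\rho\beta T)-\rho\beta V(j)=O(\epsilon T)-A\epsilon V(j).
\]
The terms in $V(j)$ cancel, and the total is $O(\epsilon T)=O(\sqrt{TK}\,\psi)$.
\end{proof}

Together, the two bounds also determine how much adaptivity can be worth.

\begin{corollary}
The supremum, over $N\ge2K$ and $T\ge K$, of the ratio between the adaptive and oblivious minimax pseudo-regrets is $(\log\log K)^{1/3+o(1)}$ as $K\to\infty$.
\end{corollary}
\begin{proof}
Let $L=T/K$ and $\Lambda=\ln(eN/K)$. The adaptive value is $O(\sqrt{TK\min\{L,\Lambda\}})$ \cite{kale}. If $N/K\ge\ln^2K$, the ratio is bounded by Lemma~\ref{lem:batch}. Otherwise $\Lambda=O(\log\log K)$. Since $\sqrt{\min\{L,\Lambda\}}\le\Lambda^{1/3}\psi$, part (a) bounds the ratio by $O(\Lambda^{1/3}\sqrt{\ln(e\Lambda)})$.

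Conversely, take $N=K\lceil\ln^{1/3}K\rceil$ and $T=\lceil K\Lambda\rceil$. Then \eqref{eq:many} holds for large $K$. The adaptive value is $\Omega(\sqrt{TK\Lambda})$ by \cite{chase}, and the oblivious value is $O(\sqrt{TK}\Lambda^{1/6})$ by part (b).
\end{proof}

\section{Future work}\label{sec:future}
Our lower bound holds for every horizon, but our upper bound needs $T\le K^{1+o(1)}$. It remains open whether regret $O(\sqrt{TK}\log^{1/4}(N/K))$ is achievable for all $T$ when $K$ is large in terms of $N/K$ alone. The gap of $\sqrt{\log\psi}$ between the two bounds is also open. Finally, for $T=\Theta(K\log K)$, the exponent of $\log(N/K)$ is $1/4$ when $N/K\le\log^{0.49}K$, and is $1/2$ when $N/K\ge\ln^2K$. We conjecture that the transition occurs around $N/K=\log K$.

\end{document}
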